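# A Short Proof of the Global Convergence of Curve Search Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Tang and Shi proved that curve search methods drive the gradient to zero under each of seven step size rules. We deduce their theorem from one lemma about a function of one variable and one limit. The objective is continuously differentiable with a bounded initial level set, the initial directions give sufficient descent and are bounded by a multiple of the gradient norm, and the velocities of the curves are equicontinuous at the start. No Lipschitz condition on the gradient is needed. Under the original relative bound on the velocities, the same lemma gives R-linear convergence when the iterates tend to a point near which the objective is twice continuously differentiable with positive definite Hessian.

## Keywords

Unconstrained Optimization, Curve Search Method, Step Size Rule, Global Convergence, Convergence Rate

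## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A curve search method chooses a $C^1$ curve $y_k:[0,\infty)\to\mathbb R^n$ with $y_k(0)=x_k$ and moves to $x_{k+1}=y_k(\alpha_k)$. The initial direction $d_k=y_k'(0)$ is required to satisfy

$$g_k^Td_k\le -c\|g_k\|^2,\qquad \|d_k\|\le c_0\|g_k\| \tag{2}$$

with constants $c,c_0>0$. Line search is the case $y_k(t)=x_k+td_k$.

Searches along arcs were studied by McCormick [1] and Zang [2]. Xu, Tang and Shi [3] gave a general scheme with seven step size rules and proved that $g_k\to0$ for each of them. Their proof first builds a common modulus of continuity for the slopes of $f$ along the curves. It then treats two groups of rules, each with a case distinction on whether the steps approach zero. A further estimate, which uses a Lipschitz gradient, bounds the Armijo steps from below, and the exact rules are compared with the Armijo rule.

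The shortest proof for general curves that we know is that of Donnini, Lapucci and Mansueto [4, Proposition 2]. It treats the Armijo rule alone, for curves taken from a continuously parametrized family. Like the standard proof for lines [5, Section 1.2], it shows that the steps vanish near a nonstationary limit point and then examines the last rejected step; it also extracts a limit curve. Neumaier and Kimiaei [6] analyze a Goldstein-type search along curves when the gradient is Lipschitz continuous.

In this paper we fix an interval of steps before looking at the step actually taken. Near a nonstationary limit point, continuity gives one interval $(0,\delta]$ on which $f$ descends steeply along all the late curves of a subsequence. Every rule then achieves a decrease proportional to $\delta$, which cannot happen infinitely often. This needs no modulus of continuity for the slopes, no limit curve and no case distinction on vanishing steps, and it handles the seven rules together. It also covers the curves of [4] and closes a gap in [3] concerning one of the exact rules (Remark 3).

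The ingredients are classical for line searches. The interval on which the slope keeps a fixed fraction of its initial value underlies the Curry–Altman step; see Curry [7] and Ortega and Rheinboldt [8, Section 14.2]. Reducing many rules to one decrease estimate is the approach of [8] and of Warth and Werner [9]. Excluding a limit point by a uniform decrease near it is the principle of Polak [10], and the passage to limits of $x_k$ and $d_k$ is as in [4] [5]. Our contribution is to arrange these ideas into a short proof of the whole theorem of [3]. No result from these works is used in the proofs.

Section 2 states the method and proves the lemma. Sections 3 and 4 treat global convergence and the convergence rate. Section 5 gives examples of curves, and Section 6 concludes.

## 2. Curve Search Method

For global convergence we assume the following.

**(A1).** The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

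**(A2).** $\displaystyle\sup_k\frac{\|y_k'(t)-d_k\|}{1+\|d_k\|}\to0$ as $t\downarrow0$.

For the rate we use the velocity condition of [3], which implies (A2).

**(A2′).** $\displaystyle\gamma(t):=\sup_k\frac{\|y_k'(t)-d_k\|}{\|d_k\|}\to0$ as $t\downarrow0$.

**Remark 1.** The hypotheses of [3, Corollary 3.1] include (2), (A1) and (A2′). In addition, $g$ is assumed there to be Lipschitz continuous on an open bounded convex set containing $\mathcal L$, the curves lie in that set, and $\sup_k\|y_k(t)-x_k\|\to0$ as $t\downarrow0$. We assume none of these three additional conditions.

**Algorithm (A).** Choose $x_0$. For $k=0,1,2,\dots$, stop if $g_k=0$. Otherwise choose a $C^1$ curve $y_k$ with $y_k(0)=x_k$ whose initial direction satisfies (2), select $\alpha_k>0$ by one of the rules below, and set $x_{k+1}=y_k(\alpha_k)$.

Fix $L>0$, $\rho\in(0,1)$ and $0<\sigma<\beta<1$. (In [3], also $\sigma<1/2$.) Put

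$$\phi_k(t)=f(y_k(t)),\qquad p_k=-g_k^Td_k=-\phi_k'(0)>0.$$

By (2),

$$s_k:=\frac{p_k}{L\|d_k\|^2}\ \ge\ s:=\frac{c}{Lc_0^2}>0. \tag{3}$$

The Armijo inequality for a step $t$ is

$$\phi_k(t)\le f_k-\sigma tp_k. \tag{4}$$

The seven rules are as follows.

**(a) Exact.** $\alpha_k$ minimizes $\phi_k$ on $(0,\infty)$.

**(b) Approximate exact.** $\alpha_k$ is the smallest positive zero of $\phi_k'$.

**(c) Armijo.** $\alpha_k$ is the largest of $s_k,\rho s_k,\rho^2s_k,\dots$ that satisfies (4).

**(d) Limited exact.** $\alpha_k$ minimizes $\phi_k$ on $[0,s_k]$.

**(e) Goldstein.** $\alpha_k$ satisfies (4) and $\phi_k(\alpha_k)\ge f_k-(1-\sigma)\alpha_kp_k$.

**(f) Strong Wolfe.** $\alpha_k$ satisfies (4) and $|\phi_k'(\alpha_k)|\le\beta p_k$.

**(g) Wolfe.** $\alpha_k$ satisfies (4) and $\phi_k'(\alpha_k)\ge-\beta p_k$.

The rule may change from one iteration to the next. As in [3], the theorems concern infinite sequences generated by the algorithm, so the existence of the steps is part of the hypothesis.

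**Remark 2.** The second condition of (g) is printed in [3] as $\phi_k'(\alpha_k)\ge\beta p_k$, apparently by a sign error. That inequality implies ours, so both versions are covered.

Set $\theta=\max\{\beta,1-\sigma\}$, so that $\sigma<\theta<1$.

**Lemma 2.1.** *Suppose that $0<\delta\le s_k$ and*

$$\phi_k'(t)<-\theta p_k\qquad\text{for }0<t\le\delta. \tag{5}$$

*Then each of the rules (a)–(g) gives*

$$f_k-f_{k+1}\ge\sigma\rho\delta p_k. \tag{6}$$

**Proof.** Integrating (5) gives

$$\phi_k(t)<f_k-\theta tp_k\qquad\text{for }0<t\le\delta. \tag{7}$$

In particular, every $t\in(0,\delta]$ satisfies (4).

Rules (a), (b) and (d) give $f_{k+1}\le\phi_k(\delta)$. Indeed, (a) and (d) minimize over a set containing $\delta$, while under (b) we have $\alpha_k>\delta$ and $\phi_k$ decreases on $[0,\alpha_k]$. Now (6) follows from (4) at $t=\delta$.

Under the other rules $\alpha_k$ satisfies (4), so it suffices to show that $\alpha_k\ge\rho\delta$. Under (c), either $\alpha_k=s_k\ge\delta$, or $\alpha_k/\rho$ violates (4) and therefore exceeds $\delta$. The second condition of (e) fails throughout $(0,\delta]$ by (7), and those of (f) and (g) fail there by (5). So these three rules give $\alpha_k>\delta$. □

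**Remark 3.** For rule (b), the proof in [3] uses that the decrease is at least that of rule (c). This comparison can fail. Take $\phi_k'(t)=(t-1)^2(t-4)/4$, $s_k=4$ and $\sigma<1/2$. Rule (b) stops at $t=1$ with decrease $5/16$, whereas rule (c) accepts $t=4$ with decrease $2$. Lemma 2.1 compares with the step $\delta$ instead. If (b) is read as selecting the zero of $\phi_k'$ with the least value of $\phi_k$, the decrease can only be larger, and the lemma still holds.

## 3. Global Convergence

**Theorem 3.1.** *Let $f$ be continuously differentiable, and assume (A1) and (A2). If Algorithm (A), with directions satisfying (2) and steps chosen by any of the rules (a)–(g), generates an infinite sequence, then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** For each $k$, continuity of $\phi_k'$ gives (5) for some $\delta\in(0,s_k]$, so $f_{k+1}<f_k$ by Lemma 2.1. Hence $\{x_k\}$ lies in the compact set $\mathcal L$, $\{f_k\}$ converges, and $\{d_k\}$ is bounded by (2).

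Suppose that $g_k\not\to0$. Then there is an infinite set $K$ along which $x_k\to\bar x$ and $d_k\to\bar d$, with $g(\bar x)\ne0$. Along $K$, (2) gives

$$p_k\to\bar p:=-g(\bar x)^T\bar d\ge c\|g(\bar x)\|^2>0.$$

Let $k\to\infty$ in $K$ and $t\downarrow0$ jointly. By (A2), $y_k'(t)\to\bar d$. In particular $y_k'(t)$ is bounded for large $k\in K$ and small $t$, so $y_k(t)=x_k+\int_0^ty_k'(u)\,du\to\bar x$. Since $g$ is continuous,

$$\phi_k'(t)+\theta p_k=g(y_k(t))^Ty_k'(t)+\theta p_k\ \longrightarrow\ -(1-\theta)\bar p<0.$$

Thus a single $\delta\in(0,s]$ satisfies (5) for all large $k\in K$. For these $k$, (3) and Lemma 2.1 give

$$f_k-f_{k+1}\ge\sigma\rho\delta p_k\ \longrightarrow\ \sigma\rho\delta\bar p>0,$$

which contradicts the convergence of $\{f_k\}$. □

By Remark 1, and since (A2′) implies (A2), Theorem 3.1 contains Theorems 3.1 and 3.2 and Corollary 3.1 of [3].

## 4. Convergence Rate

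Lemma 2.1 also yields Theorem 4.1 of [3], whose additional hypothesis is the following.

**(A3).** The iterates converge to a point $x^*$, $f$ is twice continuously differentiable near $x^*$, and $\nabla^2f(x^*)$ is positive definite.

**Theorem 4.1.** *Let Algorithm (A), with directions satisfying (2) and steps chosen by any of the rules (a)–(g), generate an infinite sequence. If (A2′) and (A3) hold, then $g(x^*)=0$ and $x_k\to x^*$ at least R-linearly.*

**Proof.** Choose $r,m,M>0$ such that $mI\preceq\nabla^2f\preceq MI$ on the closed ball $N$ of radius $2r$ about $x^*$. Then $g$ is $M$-Lipschitz on $N$. Let $G=\sup_k\|g_k\|$, which is finite because $\{x_k\}$ converges. By (A2′), there is $\delta\in(0,s]$ such that, for $0<t\le\delta$,

$$\gamma(t)\le1,\qquad 2c_0Gt\le r,\qquad 4Mc_0^2t+c_0\gamma(t)<(1-\theta)c.$$

Let $k$ be so large that $\|x_k-x^*\|\le r$, and let $0<t\le\delta$. Then $\|y_k'(t)\|\le2c_0\|g_k\|$, so $\|y_k(t)-x_k\|\le2c_0t\|g_k\|\le r$ and $y_k(t)\in N$. Therefore

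$$\begin{aligned}
\phi_k'(t)+p_k&=\big(g(y_k(t))-g_k\big)^Ty_k'(t)+g_k^T\big(y_k'(t)-d_k\big)\\
&\le\big(4Mc_0^2t+c_0\gamma(t)\big)\|g_k\|^2<(1-\theta)p_k.
\end{aligned}$$

This is (5). With $\eta=\sigma\rho\delta c$, Lemma 2.1 and (2) give

$$f_k-f_{k+1}\ge\eta\|g_k\|^2\qquad\text{for all large }k. \tag{8}$$

Since $f_k\to f^*:=f(x^*)$, it follows that $g(x^*)=0$.

We finish with the standard argument of Polyak [11]. Taylor's formula on $N$, at $x^*$ and at $x_k$, gives

$$\frac m2\|x_k-x^*\|^2\le f_k-f^*\le\|g_k\|\,\|x_k-x^*\|-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}. \tag{9}$$

As $g_k\neq0$ for all $k$, no iterate equals $x^*$. Hence (8) and (9) show that, for large $k$,

$$0<f_{k+1}-f^*\le(1-2m\eta)(f_k-f^*).$$

Thus $0<1-2m\eta<1$, and (9) yields $\|x_k-x^*\|=O\big((1-2m\eta)^{k/2}\big)$. □

## 5. Some Admissible Curves

For the parabolas $y_k(t)=x_k+td_k+t^2z_k$ we have $\|y_k'(t)-d_k\|=2t\|z_k\|$. So (A2) holds if $\{z_k\}$ is bounded, and (A2′) holds if $\|z_k\|\le C\|d_k\|$ for a constant $C$. Bounded $z_k$ need not give (A2′), as observed in [4, Remark 3]. Such curves can therefore fall outside the theorem of [3] while being covered by Theorem 3.1.

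More generally, [4] considers curves $y_k(t)=Y(t;x_k,d_k,\xi_k)$, where $\{\xi_k\}$ is a bounded sequence of finite-dimensional parameters and $\partial Y/\partial t$ is jointly continuous. Under (A1) and (2), the first paragraph of the proof of Theorem 3.1, which does not use (A2), shows that $\{x_k\}$ and $\{d_k\}$ are bounded. Uniform continuity of $\partial Y/\partial t$ on compact sets then gives (A2).

For rule (c), the proofs of Lemma 2.1 and Theorem 3.1 use the curve only on $[0,s_k]$, and use about $s_k$ only that $\inf_ks_k>0$. They therefore apply unchanged to backtracking from a fixed initial step, and recover [4, Proposition 2].

## 6. Conclusions

All seven rules share one property: an initial interval of steep descent forces a decrease proportional to its length. Under (2), (A1) and (A2), continuity supplies a common interval near any nonstationary limit point, and global convergence follows. Under (2), (A2′) and (A3), one interval serves all late iterations, and the convergence is R-linear. Any other rule that satisfies Lemma 2.1 has the same two convergence properties.
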